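# Limits to the Joint Elicitation of Hybrid Probability-Possibility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid probability-possibility model evaluates decisions by means of a possibility distribution $\pi$, a probability distribution $p$ and a mixture coefficient $\alpha$. Dubois, Guillaume and Rico showed how to recover such a model from weights on the states, and how to recover $\alpha$ from ratings when $\pi$ and $p$ are known. We study how far this extends to ratings and comparisons of arbitrary acts. Deciding whether a model fits the data takes polynomial time if $\alpha$ or $p$ is known. Otherwise it is NP-complete, even for one strict ordering of acts with utilities $0$, $1/2$ and $1$. On $n$ states, $O(n)$ ratings can leave $2^{\Omega(n)}$ isolated values of $\alpha$. Consistent ratings can be fitted within $\varepsilon$ by trying $O(1/\varepsilon)$ values of $\alpha$. Under the Strong Exponential Time Hypothesis, no algorithm that is polynomial in the data size has a smaller exponent of $1/\varepsilon$.

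**Keywords:** decision under uncertainty, possibility theory, elicitation, lower bounds.

## 1. Introduction

A decision tree can be solved by dynamic programming when the criterion is dynamically consistent, consequentialist and compatible with the reduction of compound lotteries. Expected utility and the possibilistic criteria have these properties. So do the hybrid criteria of Dubois, Pap and Prade [5], whose use in decision trees is developed in [3]. A coefficient $\alpha$ takes them from expected utility ($\alpha=0$) to possibilistic utility ($\alpha=1$).

Dubois, Guillaume and Rico [4] give two methods for eliciting this model. The first decomposes a vector of weights on the states into $(\alpha,\pi,p)$, in a generally unique way. The second assumes $\pi$ and $p$ known and deduces from the rating of a lottery either $\alpha$ or an interval of values. They suggest preference orderings as a further source of data.

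The weight of a state is the rating of a bet on it. Both methods therefore address cases of one problem, that of fitting a hybrid model to judgments about acts. Our purpose is to find where uniqueness and efficiency stop. We prove three pairs of matching bounds.

* *What must be known.* Fitting ratings and comparisons is polynomial when $\alpha$ or $p$ is given, and NP-complete otherwise. It remains so for a single strict preference ordering.
* *Exact ratings.* With $n$ states and $m$ ratings, the compatible values of $\alpha$ form $O(2^nn^3m)$ intervals. There can be $2^{\Omega(n)}$ isolated values with $m=O(n)$.
* *Approximate fitting.* At most $1+1/(2\varepsilon)$ compatible values can be separated by values where the fitting error exceeds $\varepsilon$. A data set of size polynomial in $\log(1/\varepsilon)$ can have $\varepsilon^{-1+o(1)}$ of them. Under the Strong Exponential Time Hypothesis, a grid search over $\alpha$ has the optimal exponent.

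The lower bounds for ratings use acts with utilities $0$, $1/2$ and $1$, all of which receive the rating $1/2$.

The closest complexity results concern general optimization problems. A single nonconvex product can make optimization over a polyhedron NP-hard [10, 11]. So can one scalar parameter in the constraint matrix [2], or one upper-level variable in a bilevel program [14]. Here hardness has to be obtained from very special equations, and the reduction has to withstand errors of size $2^{-N-o(N)}$ for formulas with $N$ variables. To our knowledge, those works do not give the resulting exponent. We borrow the Klee–Minty cube, whose large planar projections are studied in [6], the coding of an assignment by the digits of a scalar, as in [14], and the product variables of Sherali and Adams [13].

Section 2 states the problem. Sections 3 and 4 give the upper bounds. Section 5 is technical and translates equations into ratings. Section 6 proves the lower bounds.

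## 2. Background on the Hybrid Model

Let $S=\{1,\dots,n\}$ be a set of states. A *model* consists of $\alpha\in[0,1]$, $\pi\in[0,1]^n$ and a probability distribution $p$, with measure $P$, such that $p_i>0$ implies $\pi_i=1$. Its weights are $\rho=\alpha\pi+(1-\alpha)p$.

An *act* $x\in[0,1]^n$ assigns a utility to each state and induces the lottery $\langle\rho_1/x_1,\dots,\rho_n/x_n\rangle$. Write $z^+=\max(z,0)$. By [4, Proposition 4], the optimistic utility of this lottery is

$$
ES(x)=\begin{cases}\alpha+\sum_ip_i(x_i-\alpha)^+&\text{if }p_i>0\text{ and }x_i>\alpha\text{ for some }i,\\ \max_i\min(\alpha\pi_i,x_i)&\text{otherwise.}\end{cases}
$$

The pessimistic utility is $1-ES(1-x)$, so all results below transfer to it. A constant act $c$ has utility $c$, and the indicator of state $i$ has utility $\rho_i$.

We often replace $\pi$ by $w=\alpha\pi\in[0,\alpha]^n$, subject to $w_i=\alpha$ whenever $p_i>0$. Put

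$$U_w(x)=\max_i\min(w_i,x_i),\qquad G_p(x)=\sum_ip_i(x_i-\alpha)^+ ,$$

and omit the subscripts when they are clear.

**Lemma 1** *We have $ES=U+G$, $U=\min(ES,\alpha)$ and $G=(ES-\alpha)^+$. Hence $ES(x)\ge ES(y)$ if and only if $U(x)\ge U(y)$ and $G(x)\ge G(y)$. For fixed $\pi,p,x$, the utility $ES(x)$ is 1-Lipschitz in $\alpha$.*

**Proof** Always $U\le\alpha$. If $G(x)>0$, some state has $p_i>0$ and $x_i>\alpha$, so $U(x)=\alpha$. This gives the identities. When $\alpha$ grows by $h$, $U$ increases and $G$ decreases, each by at most $h$. ∎

The data are *ratings* $ES(x^j)=\beta_j$ and weak or strict *comparisons* $x\succeq y$, $x\succ y$, all with rational entries in $[0,1]$. The *fitting problem* asks whether one model satisfies them all. Some of $\alpha,\pi,p$ may be prescribed as rationals. A value of $\alpha$ is *compatible* if it occurs in a fitting model.

When $\pi$ and $p$ are known, the values compatible with ratings form an interval [4, Section 6]. When they are unknown, this already fails with three states.

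**Example 1** Let $(0,1,1)$, $(0.5,0,0.5)$ and $(1,0.5,0.75)$ be rated $0.7$, $0.45$ and $0.8$. If $\alpha\ge0.45$, the second rating forces $p_2=1$, which contradicts the first. If $\alpha<0.45$, the ratings read

$$(1-\alpha)p_1=0.3,\qquad(0.5-\alpha)p_2=0.05,\qquad p_1-p_2=0.2 .$$

There are exactly two solutions: $\alpha=0$ with $p=(0.3,0.1,0.6)$, and $\alpha=1/4$ with $p=(0.4,0.2,0.4)$.

Two of our lower bounds use standard hypotheses on formulas in conjunctive normal form (CNF) with $N$ variables and $M$ nonempty clauses [7, 8]. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(N+M)}$. The Strong Exponential Time Hypothesis (SETH) states that no $c<1$ allows $q$-SAT to be solved in time $O(2^{cN})$ for every $q$.

## 3. Elicitation When $\alpha$ or $p$ Is Known

Let $\Lambda$ consist of $0$, $1$ and all utilities and ratings in the data. A *cell* is a point of $\Lambda$ or an open interval between consecutive points. We use the following invariance.

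$(*)$ If an increasing bijection $\varphi$ of $[0,1]$ fixes each point of $\Lambda$, then $U_{\varphi(w)}(x)=\varphi(U_w(x))$ for all $x\in\Lambda^n$. So replacing $(\alpha,w)$ by $(\varphi(\alpha),\varphi(w))$ preserves the comparisons between these values of $U$, and the set $\{i:w_i=\alpha\}$.

The next proof combines linear programming with the search for a greatest solution, a method used for max-min equations and max-closed constraints [9, 12].

**Proposition 2** *The fitting problem is solvable in polynomial time if $\alpha$ or $p$ is among the prescribed components.*

**Proof** A rating amounts to two weak comparisons with a constant act, so we consider only comparisons.

*Suppose $\alpha$ is given and $\pi$ is not.* Form a set $\Gamma$ from $(\Lambda\cap[0,\alpha])\cup\{\alpha\}$ by inserting $n$ equally spaced points in each gap. By $(*)$ it suffices to seek solutions with $w\in\Gamma^n$. We maintain a vector $\bar w$ that bounds all such $w$ from above, starting from $(\alpha,\dots,\alpha)$.

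Let $Q$ be the polytope of distributions supported by $\{i:\bar w_i=\alpha\}$ that satisfy $G_p(x)\ge G_p(y)$ for every comparison $x\succeq y$ or $x\succ y$. If $p$ is prescribed, intersect $Q$ with that point. By Lemma 1, $Q$ contains the distribution of every solution sought, so we reject if it is empty. Otherwise, maximize each difference $G_p(x)-G_p(y)$ over $Q$, and let $p^*$ be the average of the maximizers. Accept if $(\bar w,p^*)$ fits the data.

If it does not, some comparison fails in one of two ways:

* $U_{\bar w}(x)<U_{\bar w}(y)$;
* the comparison is strict, $U_{\bar w}(x)=U_{\bar w}(y)$, and $G_p(x)=G_p(y)$ throughout $Q$.

Every solution sought has $U_w(y)\le U_w(x)\le U_{\bar w}(x)$, and in the second case the first inequality is strict. In both cases $U_w(y)<U_{\bar w}(y)$. Thus $w_i<\bar w_i$ for any $i$ attaining the maximum in $U_{\bar w}(y)$. Lower this $\bar w_i$ to its predecessor in $\Gamma$ and repeat, or reject if it is $0$. There are at most $n|\Gamma|$ rounds.

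*Suppose $\alpha$ and $\pi$ are given.* One round decides the question, with $\bar w=\alpha\pi$ and support in $\{i:\pi_i=1\}$.

*Suppose $p$ is given and $\alpha$ is not.* On each cell, the differences $G(x)-G(y)$ are affine in $\alpha$. Subdivide the cells at their isolated zeros. If $\pi$ is given, subdivide also at the points $\lambda/\pi_i$ with $\lambda\in\Lambda$ and $\pi_i>0$. There are polynomially many pieces. On each, the signs of the differences of $G$ and the attainable comparisons between values of $U$ are constant. It therefore suffices to test one rational $\alpha$ per piece. ∎

## 4. Elicitation by Exhaustive Search

From now on no component is prescribed, unless stated otherwise. For ratings $(x^j,\beta_j)$, $1\le j\le m$, define

$$\operatorname{err}(\alpha)=\min_{\pi,p}\max_j|ES(x^j)-\beta_j| .$$

The minimum exists by compactness, and err is 1-Lipschitz by Lemma 1. Compatible values are *$\varepsilon$-separated* if err exceeds $\varepsilon$ somewhere between any two of them.

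**Proposition 3** *Let $\theta\ge0$ and $\varepsilon>0$ be rational. With $\lceil1/(2\varepsilon)\rceil$ linear programs, one can find a model of error at most $\theta+\varepsilon$, or certify that all models have error above $\theta$. A set of $\varepsilon$-separated compatible values has at most $1+1/(2\varepsilon)$ elements.*

**Proof** Fix $\alpha$ and consider bounds $l_j\le ES(x^j)\le u_j$ with $u_j\ge0$. By Lemma 1 they split into bounds on $U$ and on $G$. The upper bounds on $U$ say that $w_i\le c_i$, where

$$c_i=\min\bigl(\{1\}\cup\{u_j:x_i^j>u_j\}\bigr).$$

Raising $w_i$ to $\min(\alpha,c_i)$ harms no other constraint. So the bounds can be met if and only if

(a) $\max_i\min(\alpha,c_i,x_i^j)\ge\min(l_j,\alpha)$ for all $j$, and

(b) some $p$ supported by $\{i:c_i\ge\alpha\}$ satisfies $(l_j-\alpha)^+\le G_p(x^j)\le(u_j-\alpha)^+$ for all $j$.

This takes one linear program. Apply it with tolerance $\theta+\varepsilon$ at the midpoints of $\lceil1/(2\varepsilon)\rceil$ equal subintervals of $[0,1]$. Both claims follow because err is 1-Lipschitz. ∎

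For exact fitting we enumerate supports instead.

**Lemma 4** *Consider a system $T(\alpha)z=b(\alpha)$, $z\ge0$, in $q$ unknowns. Suppose its entries are rational affine functions of $\alpha$ and $b(\alpha)\ne0$. The values of $\alpha$ for which it is solvable form a union of sets $F_J$, $\emptyset\ne J\subseteq\{1,\dots,q\}$. Each $F_J$ consists of $O(q^2)$ intervals, and one can test in polynomial time whether it meets a rational interval.*

**Proof** A solvable system has a solution supported by a set $J$ of independent columns. Put $D=\det(T_J^\top T_J)$ and $v=\operatorname{adj}(T_J^\top T_J)T_J^\top b$. Such a solution exists exactly when

$$D>0,\qquad v\ge0,\qquad\|T_Jv-Db\|^2=0.$$

These are at most $q+2$ sign conditions on univariate polynomials of degree $O(q)$. Their simultaneous satisfiability on an interval is decidable in polynomial time [1]. ∎

**Proposition 5** *The values compatible with $m$ ratings form $O(2^nn^3m)$ intervals. Their existence can be decided in time $2^nL^{O(1)}$, where $L$ is the input length. With comparisons allowed, the fitting problem is in NP, whether or not $\pi$ is prescribed.*

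**Proof** Take $l_j=u_j=\beta_j$ above. On each of the $O(nm)$ cells, condition (a) and the set $\{i:c_i\ge\alpha\}$ are constant, and (b) is a system as in Lemma 4 with $q\le n$. This proves the first two claims.

For the third, guess the cell of $\alpha$ and the relative order of $\alpha$, the $w_i$ and the points of $\Lambda$. By $(*)$ this order is attainable throughout the cell. If $\pi$ is prescribed, guess instead a piece of a cell subdivided at the points $\lambda/\pi_i$. The guess settles all comparisons between values of $U$, and the allowed support of $p$.

What remains are homogeneous weak or strict inequalities in $p$. By scaling, replace "$>0$" by "$\ge1$" and $\sum p_i=1$ by $\sum p_i\ge1$. Add slack variables, guess $J$, and apply Lemma 4. ∎

Ratings of bets, that is, of acts with utilities $0$ and $1$, are easier. For $\alpha<1$, the substitution $z=(1-\alpha)p$ makes (b) linear in $(\alpha,z)$ on each cell. We now show that a third utility level removes this simplification.

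## 5. Encoding Equations by Ratings

For disjoint events $A,B$, let $x[A,B]$ be the act worth $1$ on $A$, $0$ on $B$ and $1/2$ elsewhere. A *neutral rating* is a statement $ES(x[A,B])=1/2$ with $A\neq\emptyset$. Given a model, put

$$t=(1-2\alpha)^+,\qquad\Delta(A,B)=P(A)-tP(B).$$

Direct calculation gives

$$G(x[A,B])=(\tfrac12-\alpha)^++\min(\tfrac12,1-\alpha)\,\Delta(A,B).\tag{1}$$

**Lemma 6** *Every model satisfies $|\Delta(A,B)|\le2\,|ES(x[A,B])-\frac12|$. If $\alpha\le1/2$, $\pi=(1,\dots,1)$ and $B\ne S$, then $ES(x[A,B])=\frac12+\frac12\Delta(A,B)$.*

**Proof** Let $\alpha\le1/2$. If $U=\alpha$, as happens under the second set of hypotheses, (1) gives $ES=\frac12+\frac12\Delta$. If $U<\alpha$, then $G=0$, so $ES-\frac12<\alpha-\frac12=\frac12\Delta\le0$.

Let $\alpha>1/2$. Then $\Delta=P(A)$. If this is positive, $ES=\alpha+(1-\alpha)\Delta\ge\frac12+\frac12\Delta$. ∎

Neutral ratings thus express equations $P(A)=tP(B)$. We show that these simulate more general equations with only a polynomial loss of accuracy.

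A *$t$-system* has nonnegative unknowns, including a unit $y_0=1$, and equations $\ell=\ell'$ or $\ell=t\ell'$. Here $\ell$ and $\ell'$ are nonempty sums of terms $cy$, where $y$ is an unknown and

$$c=\sum_{l=0}^{r}c_l2^{-l}\in(0,1],\qquad c_l\in\{0,1\}.$$

Constants stand for multiples of $y_0$, and terms that are identically zero are dropped. An inequality $\ell\le\ell'$ stands for an equation with a new slack unknown. The *size* is the number of unknowns plus the total number of digits $c_l$.

An *$\eta$-solution at $t\in[0,1]$* satisfies each equation within $\eta$. A *proper solution* is an exact solution with $t\ge1/2$ in which all unknowns and all sums $\ell,\ell'$ are at most $1$.

**Lemma 7** *From a $t$-system of size $s$ one can build, in polynomial time, $n=O(s)$ states and $O(s)$ pairs $(A_j,B_j)$ of disjoint events with $A_j\ne\emptyset$, such that:*

1. *if there is a proper solution at $t$, some probability $P$ has $P(A_j)=tP(B_j)$ for all $j$;*
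2. *if $t\in[0,1]$, $0\le\delta\le1/(64n)$ and some probability $P$ has $|P(A_j)-tP(B_j)|\le\delta$ for all $j$, there is a $100n^2\delta$-solution at $t$.*

**Proof** To *impose $A\equiv B$* means to create a state $a$ and the pairs $(\{a\},A)$ and $(\{a\},B)$. The construction has four steps.

* Create a state for each unknown, with the same name. Add states $y_0',y_0''$ and impose $y_0'\equiv y_0$ and $y_0''\equiv y_0$.
* For each occurrence of a term $cy$, create states $v_0,\dots,v_r,v_1',\dots,v_r'$. Impose $v_0\equiv y$ and, for $l\ge1$, $v_l\equiv v_l'$ and $\{v_l,v_l'\}\equiv v_{l-1}$. Represent the term by the event $\{v_l:c_l=1\}$, and a sum $\ell$ by the union $E_\ell$ of the events of its terms.
* For an equation $\ell=\ell'$, impose $E_\ell\equiv E_{\ell'}$. For an equation $\ell=t\ell'$, create the pair $(E_\ell,E_{\ell'})$.
* For each state $u$ created so far, add a state $\bar u$ and the pair $(\{u,\bar u\},B_u)$. Here $B_u$ consists of two of $y_0,y_0',y_0''$, both different from $u$.

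For claim 1, give each unknown its value as mass. Give mass $1$ to $y_0',y_0''$, mass $2^{-l}y$ to $v_l,v_l'$, and $t$ times the mass of $A$ to the state created for $A\equiv B$. These masses are at most $1\le2t$. So $\bar u$ can receive $2t$ minus the mass of $u$. Normalizing gives $P$.

For claim 2, let $\mu$ be the largest probability of $y_0,y_0',y_0''$. By the last step, every state has probability at most $2t\mu+\delta$. Summing over the states gives $\mu\ge63/(128n)$. Then $\mu\le2t\mu+\delta$ gives $t\ge1/4$. Hence each relation $A\equiv B$ yields $|P(A)-P(B)|\le8\delta$. In particular,

$$p_{y_0}\ge\mu-8\delta\ge1/(4n).$$

We also get $|p_{v_l}-p_{v_{l-1}}/2|\le8\delta$, and by induction $|p_{v_l}-2^{-l}p_y|\le16\delta$. The events $E_\ell,E_{\ell'}$ of an equation contain at most $n$ states together. So the numbers $p_y$ satisfy that homogeneous equation within $16n\delta+8\delta\le24n\delta$. Divide them by $p_{y_0}$. ∎

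The *ratings of a $t$-system* are the neutral ratings of these pairs. Lemmas 6 and 7 have two consequences.

(R1) A proper solution at $t$ makes $\alpha=(1-t)/2$ compatible, with $\pi=(1,\dots,1)$.

(R2) If $\operatorname{err}(\alpha)\le\varepsilon\le1/(128n)$, there is a $200n^2\varepsilon$-solution at $t=(1-2\alpha)^+$.

## 6. Lower Bounds for Joint Elicitation

### 6.1. Exact Ratings

Let $\Phi$ be a CNF formula with $N$ variables and $M$ clauses of at most four literals. To an assignment $\sigma\in\{0,1\}^N$, associate

$$g_0=0,\qquad g_j=\begin{cases}g_{j-1}/8&\text{if }\sigma_j=0,\\1-g_{j-1}/8&\text{if }\sigma_j=1,\end{cases}\qquad\alpha(\sigma)=\frac{1-g_N}{4}.\tag{2}$$

The map $\sigma\mapsto\alpha(\sigma)$ is injective, because $g_j$ determines $\sigma_j$ and then $g_{j-1}$.

**Proposition 8** *One can build in polynomial time $O(N+M)$ neutral ratings on $O(N+M)$ states whose compatible values are exactly the $\alpha(\sigma)$ with $\sigma$ satisfying $\Phi$. This remains true if $\pi=(1,\dots,1)$ is prescribed.*

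**Proof** Use unknowns $g_j,\bar g_j,q_j$ for $1\le j\le N$, with the convention $g_0=q_0=0$, and the constraints

$$g_j+\bar g_j=1,\qquad\tfrac18g_{j-1}\le g_j,\qquad\tfrac18g_{j-1}\le\bar g_j,$$

$$q_j+\tfrac18g_{j-1}=\tfrac1{64}q_{j-1}+g_j,$$

$$\tfrac12+\tfrac12g_N=t\cdot1,\qquad\tfrac12q_N+\tfrac12g_N=t\,g_N .$$

Represent the two literals of variable $j$ by $g_j$ and $\bar g_j$. For each clause, require one quarter of the sum of its literals to be at least $3/16$. This $t$-system has size $O(N+M)$.

In an exact solution,

$$q_j-g_j^2=\tfrac1{64}(q_{j-1}-g_{j-1}^2)+(g_j-\tfrac18g_{j-1})(\bar g_j-\tfrac18g_{j-1}),$$

and each of the last products is nonnegative. The two equations containing $t$ give $q_N=g_N^2$. So all these products vanish. Hence the $g_j$ come from an assignment $\sigma$ through (2), and $t=(1+g_N)/2>0$. False literals have value at most $1/8$ and true ones at least $7/8$. The clause constraints therefore hold exactly when $\sigma$ satisfies $\Phi$.

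Conversely, a satisfying assignment gives a solution with $q_j=g_j^2$. It is proper, since $q_{j-1}/64+g_j\le\bar g_j+g_j=1$ and the other bounds are immediate. Apply (R1), and (R2) with $\varepsilon=0$. ∎

**Example 2** With two variables and no clause, the compatible values are exactly $0$, $1/32$, $7/32$ and $1/4$.

**Theorem 9** *The following hold for neutral ratings, with $\pi$ either unknown or prescribed as $(1,\dots,1)$.*

1. *There are sets of $O(n)$ ratings on $n$ states, for arbitrarily large $n$, with $2^{\Omega(n)}$ compatible values, all isolated.*
2. *The fitting problem is NP-complete. Under ETH it cannot be solved in time $2^{o(n)}L^{O(1)}$.*
3. *It is NP-hard to distinguish data whose only compatible value is $1/4$ from data compatible with both $1/4$ and some $\alpha\le1/32$.*

**Proof** For claim 1, take a formula without clauses. Claim 2 follows from Propositions 5 and 8.

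For claim 3, start from a 3-CNF formula and add a last variable $z$. Insert $\neg z$ in every clause, and add a clause $\neg\sigma_j\vee z$ for every old variable. The only satisfying assignment with $z=0$ is the zero assignment, which gives $\alpha=1/4$. Those with $z=1$ correspond to the solutions of the original formula, and give $\alpha\le1/32$. ∎

Thus the uniqueness tests of [4, Section 6] have no polynomial counterpart for unknown $p$, unless P = NP.

### 6.2. Approximate Fitting

The preceding system weights some violations by about $64^{-N}$. To match Proposition 3, we need one that tolerates errors close to $2^{-N}$. We use a large base, and arrange for errors to grow by only a constant factor per digit.

Let $\Phi$ be any CNF formula with $N\ge2$ variables and $M$ clauses. Put

$$h=\lceil\log_2N\rceil,\qquad k=\lceil N/h\rceil,\qquad K=2^h,\qquad R=2K.$$

Add unused variables to obtain $k$ blocks of $h$ variables. An assignment is then a sequence of digits $d\in\{0,\dots,K-1\}^k$, which we code by

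$$t(d)=\tfrac12+\sum_{i=1}^kd_iR^{-i}.$$

We repeatedly use

$$\sum_{j>i}(K-1)R^{-j}\le\tfrac12R^{-i}\qquad(i\ge0).\tag{3}$$

Take an unknown $y_{ia}$ for each block $i$ and digit $a$, and unknowns $y_{ia,jb}=y_{jb,ia}$ for $i\ne j$. Write $(i,a)\models C$ if giving the value $a$ to block $i$ makes a literal of clause $C$ true. The system is

$$\sum_ay_{ia}=1,\qquad\sum_by_{ia,jb}=y_{ia},\tag{4}$$

$$(\tfrac12+aR^{-i})\,y_{ia}+\sum_{j\ne i}\sum_bbR^{-j}y_{ia,jb}=t\,y_{ia},\tag{5}$$

$$2^{-k}\le\sum_{(i,a)\models C}2^{-k}y_{ia}\quad\text{for each clause }C.\tag{6}$$

Its size is $(M+1)N^{O(1)}$. A satisfying assignment $d$ gives a proper solution at $t(d)$: let $y_{ia}$ indicate that $a=d_i$, and let $y_{ia,jb}=y_{ia}y_{jb}$.

**Proposition 10** *Let $0\le\eta\le\eta_0$, where $\eta_0=1/(100K(5R)^k)$. If (4)–(6) has an $\eta$-solution at $t$, then some satisfying assignment $d$ has*

$$|t-t(d)|\le6K5^k\eta<R^{-k}/2.$$

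**Proof** *Choice of the digits.* Put $I_{ia}=[aR^{-i},(a+\frac12)R^{-i}]$ and $r_0=t-\frac12$. For $i=1,\dots,k$, choose $d_i$ so that $I_{id_i}$ is nearest to $r_{i-1}$, and put $r_i=r_{i-1}-d_iR^{-i}$.

If a digit $a>d_i$ exists, this choice implies $r_{i-1}\le(d_i+\frac34)R^{-i}$. If a digit $a<d_i$ exists, it implies $r_{i-1}\ge(d_i-\frac14)R^{-i}$. So for every $a$,

$$\operatorname{dist}(r_{i-1},I_{ia})\ge\tfrac14|a-d_i|R^{-i}.\tag{7}$$

We measure the error in block $i$ by

$$e_i=R^{-i}\sum_a|a-d_i|\,y_{ia}.$$

*Propagation of errors.* Subtract $(\frac12+\sum_{j<i}d_jR^{-j})y_{ia}$ from (5), and use (4) and (3). This gives

$$r_{i-1}y_{ia}=aR^{-i}y_{ia}+\tau_{ia}+\sum_{j<i}R^{-j}\sum_b(b-d_j)y_{ia,jb}+\xi_{ia},\tag{8}$$

where $|\xi_{ia}|\le3\eta/2$ and

$$0\le\tau_{ia}=\sum_{j>i}\sum_bbR^{-j}y_{ia,jb}\le\tfrac12R^{-i}(y_{ia}+\eta).$$

The number $aR^{-i}y_{ia}+\tau_{ia}$ lies within $\eta/2$ of the interval $y_{ia}I_{ia}$. Hence

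$$y_{ia}\operatorname{dist}(r_{i-1},I_{ia})\le\sum_{j<i}R^{-j}\sum_b|b-d_j|\,y_{ia,jb}+2\eta .$$

Sum over $a$. On the left use (7). On the right use $\sum_ay_{ia,jb}\le y_{jb}+\eta$, whose error terms total at most $K\eta/2$ by (3). We obtain

$$\tfrac14e_i\le\sum_{j<i}e_j+3K\eta .$$

So $\omega_i=3K\eta+\sum_{j\le i}e_j$ satisfies $\omega_i\le5\omega_{i-1}$, and

$$\omega_k\le3K5^k\eta\le0.03\,R^{-k}.$$

*The clauses.* It follows that $\sum_i\sum_{a\ne d_i}y_{ia}\le R^k\omega_k\le0.03$. For each clause, (6) gives

$$\sum_{(i,a)\models C}y_{ia}\ge1-2^k\eta>0.03.$$

Thus $(i,d_i)\models C$ for some $i$, and $d$ satisfies $\Phi$.

*The value of $t$.* Take $i=k$ and $a=d_k$ in (8). Then $\tau_{ia}=0$, and the same estimates give

$$|r_k|\,y_{kd_k}\le\sum_{j<k}e_j+K\eta/2+3\eta/2\le\omega_k .$$

Finally $y_{kd_k}\ge1-\eta-0.03\ge1/2$ and $r_k=t-t(d)$. ∎

**Theorem 11**

1. *For a sequence of values $\varepsilon\to0$, there are neutral rating sets of size $(\log(1/\varepsilon))^{O(1)}$ with $\varepsilon^{-1+o(1)}$ compatible values that are $\varepsilon$-separated.*
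2. *Assume SETH and let $0\le c<1$. Given neutral ratings and $\varepsilon$, no algorithm distinguishes $\min\operatorname{err}=0$ from $\min\operatorname{err}>\varepsilon$ in time $\varepsilon^{-c}L^{O(1)}$.*

**Proof** Take the ratings of (4)–(6), on $n=(M+1)N^{O(1)}$ states, and put $\varepsilon=\eta_0/(200n^2)$. Since $(5R)^k=10^kK^k$ and $2^N\le K^k\le2^NK$,

$$2^N\le1/\varepsilon\le(M+1)^2\,2^{N+O(N/\log N)}.\tag{9}$$

By (R1), each satisfying assignment $d$ gives a compatible value $(1-t(d))/2$. Conversely, suppose $\operatorname{err}(\alpha)\le\varepsilon$. By (R2) and Proposition 10, $(1-2\alpha)^+$ is at distance less than $R^{-k}/2$ from the code of a satisfying assignment.

For claim 1, take $M=0$. The $K^k\ge2^N$ codes are distinct points of the lattice $\frac12+R^{-k}\mathbb Z$. Between any two lies a point at distance $R^{-k}/2$ from this lattice, and the corresponding $\alpha$ has error above $\varepsilon$. Now use (9).

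For claim 2, note that $\min\operatorname{err}=0$ if $\Phi$ is satisfiable, and $\min\operatorname{err}>\varepsilon$ otherwise. For $q$-SAT with fixed $q$, we may assume $M=N^{O(1)}$. By (9), the algorithm would solve $q$-SAT in time $2^{cN+o(N)}$ for every $q$, contrary to SETH. ∎

The same bound applies to finding a rational model of error at most $\varepsilon$ for data promised to be consistent. Indeed, one could run such an algorithm for its allotted time on any data and check its output.

### 6.3. Preference Orderings

Neutral ratings are statements of indifference. The tolerance in Proposition 10 lets us replace them by strict preferences.

**Theorem 12** *The fitting problem is NP-complete when the data are a single strict ordering of acts with utilities in $\{0,\frac12,1\}$. This holds with $\pi$ either unknown or prescribed as $(1,\dots,1)$.*

**Proof** Membership in NP is in Proposition 5. Given $\Phi$, take the states $S$, the pairs $(A_j,B_j)_{j\le m}$ and the number $\varepsilon$ from the proof of Theorem 11. Put $H=\lceil\log_2(1/\varepsilon)\rceil$ and add states $z_1,\dots,z_{2m},u_1,\dots,u_H$. Define

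$$Z_r=\{z_1,\dots,z_r\},\qquad W_i=Z_{2m}\cup\{u_1,\dots,u_i\},\qquad f_j=x[A_j\cup Z_{2j-1},B_j],$$

and abbreviate $x[E,\emptyset]$ to $x[E]$. The ordering, which has polynomial length, is

$$x[\emptyset]\prec f_1\prec x[Z_2]\prec f_2\prec x[Z_4]\prec\dots\prec f_m\prec x[W_0]$$

$$\prec x[\{u_1\}]\prec x[W_1]\prec\dots\prec x[\{u_H\}]\prec x[W_H]\prec x[S].$$

*Suppose $\Phi$ is satisfiable.* Start from the model given by (R1). Give each $z_r$ mass $\gamma>0$ and each $u_i$ mass $2m\gamma3^i$. Normalize, and let all possibilities be $1$. The equations $\Delta(A_j,B_j)=0$ persist. For small $\gamma$, the values of $\Delta$ increase strictly along the ordering. By Lemma 6, so do the utilities.

*Suppose a model fits the ordering.* We cannot have $\alpha=1$. In that case $ES=U$, so the utility of $x[W_1]$ would be the larger of those of $x[W_0]$ and $x[\{u_1\}]$.

Hence $\alpha<1$, and Lemma 1 and (1) show that $\Delta$ is nondecreasing along the ordering. Its second line gives $P(W_i)\ge2P(W_{i-1})$ and $P(W_H)\le P(S)$. Therefore $P(S)\ge1/2$ and $P(W_0)\le\varepsilon P(S)$. Its first line gives

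$$0\le\Delta(A_j,B_j)+P(Z_{2j-1})\le P(W_0),$$

so $|\Delta(A_j,B_j)|\le\varepsilon P(S)$. Apply Lemma 7 to $P(\cdot\mid S)$ with $\delta=\varepsilon$. It yields an $\eta_0$-solution of (4)–(6), and $\Phi$ is satisfiable by Proposition 10. ∎

## 7. Conclusion

For each fixed rational coefficient, a hybrid model can be fitted to ratings and comparisons in polynomial time. This includes the probabilistic and the possibilistic models. The difficulty comes from seeking $\alpha$ and $p$ together. The compatible coefficients may then be exponentially many isolated points, and under SETH a grid search has the best possible exponent of $1/\varepsilon$.

These are worst-case statements about data that the analyst has not chosen. For a fixed tolerance the grid search is efficient, and an analyst who can ask for the ratings of bets on single states can use the decomposition of [4]. We have not determined the exact base of the exponential in Theorem 9. It would also be useful to know which other families of acts keep the compatible values of $\alpha$ in one interval.
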